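# The Capacity of Noisy Neural Networks Based on Rademacher Complexity and Strong Data Processing

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine how many arbitrarily labelled patterns a feedforward threshold network can classify, with error approaching zero, when the output of every neuron passes through a noisy channel. If the weights occupy $P$ bits, the maximum over architectures and patterns is $(\eta+o(1))P$, where $\eta$ is the strong data processing constant of the channel. For outputs flipped with probability $\delta\in(0,1/2)$, this constant is $(1-2\delta)^2$, which is strictly larger than the Shannon capacity $1-h(\delta)$. The limit is attained with Boolean inputs and any fixed weight precision, and the error correction is done by noisy neurons whose weights are counted. We also find the exact asymptotic relation between Rademacher complexity and rate. Finally, with $W$ real weights, the noiseless capacity $\Theta(W\log W)$ survives the noise.**

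*Impact Statement:* **Unreliable neurons reduce how much a classifier can memorize. This paper gives the exact fraction of the parameter bits that can remain usable, and the smallest error rate when that fraction is exceeded. Estimates based on the Shannon capacity of a neuron are too pessimistic.**

## I. INTRODUCTION

A classifier used in medical diagnosis should have an error rate near zero even if its components are unreliable. Zhou [1] proposed treating such a classifier as a communication channel. That proposal seeks three things: a capacity for the classifier, a necessary and sufficient condition for vanishing error, and a curve $\phi$ relating Rademacher complexity to rate. It adopts Shannon's condition $R<C$ [2] by analogy and describes $\phi$ qualitatively.

We answer all three questions for networks of noisy threshold neurons, taking as the rate $R$ the number of labels stored per bit of weights. There is a sharp threshold, and it is generally higher than $C$. It equals the largest fraction of the information about another variable that can survive the channel.

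## II. BACKGROUND

Von Neumann [3] made noisy gates reliable by repetition. Elias [4] and Winograd and Cowan [5] investigated whether computation has a capacity in Shannon's sense. Pippenger [6] showed that a constant factor of redundancy suffices for almost all Boolean functions when the wiring may depend on the function. The strong data processing constant goes back to Ahlswede and Gács [7]. It has served mainly in impossibility proofs [8], [9] and as the efficiency of a description at vanishing rate [10].

Noiseless threshold networks with $W$ real weights have maximal VC dimension $\Theta(W\log W)$ [11], [12]; see [13] for a related notion of capacity. For sigmoid networks with Gaussian noise, Fathollah Pour and Ashtiani [14], [15] bound covering numbers and sample complexity from above, with logarithmic factors. As far as we know, no exact capacity has been found for general networks of noisy neurons.

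Our upper bound combines the induction of [8], [9] with the entropy argument for random access codes [16]. The main new contribution is the matching construction. It borrows superposition from broadcast coding [17] and posterior splitting from Horstein [18]. Retrieving data with one *noiseless* threshold reading per memory cell is the subject of random input/output codes [19].

**Section III** gives the model and the design. **Section IV** states and proves the theorems. **Section V** contains examples and open questions, and **Section VI** concludes.

## III. METHODOLOGY

Consider a device that is built for a list of $n$ patterns before their labels are known. Once the labels arrive, only its weights may be changed.

A *channel* $Q$ is a pair of probability laws $Q_+,Q_-$ on $\mathbb R$ with finite variances and different means. A *network* is a directed acyclic graph of inputs and neurons. Every wire has its own weight. Parallel wires are allowed and counted separately, and a bias is a wire from an input held at 1.

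When a pattern $x$ is presented, each neuron $t$ fires once. It computes the sign $X_t$ of the weighted sum of its incoming values, with $\operatorname{sgn}0=+1$. It then sends one sample $Y_t\sim Q_{X_t}$, drawn with fresh noise, along all its outgoing wires. Inputs are noiseless.

The answer $\pm1$ is given by a *read-out*, a fixed function of $x$ and the $Y_t$ with no adjustable parameters. Some such convention is needed, since a last neuron flipped with probability $\delta\le 1/2$ errs at least that often. Our upper bounds allow any read-out. Our constructions use von Neumann's, which compares the average output of a final group of neurons with a constant.

Except in Theorem 4, weights lie in a fixed finite set $\mathcal A$ of integers containing $\pm1$. Logarithms are binary and $b=\log|\mathcal A|$. A budget of $W$ wires therefore holds $P=bW$ bits, and the rate is $R=n/P$.

The design has five steps.

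1) Group $\ell$ weights of a neuron into a *cell*. A pattern selects one cell in each first-layer neuron and puts one threshold question to it.

2) Describe the content of a cell by a long sequence of weak hints. Each hint concerns the answer to a question chosen from the earlier hints. One noisy answer recovers nearly a fraction $\eta$ of the information in such a hint.

3) Protect each layer of hints by a channel code running across the neurons.

4) Since a pattern cannot depend on the labels, let it ask the deeper questions blindly, at a small share of the neurons. The other neurons tell the decoder where these were the right questions.

5) Build the decoder from noisy neurons, and share it among so many cells that its cost is negligible.

## IV. THEORY AND ANALYSIS

Let $h$ be the binary entropy function and $h^{-1}$ its inverse with values in $[0,1/2]$. Let $\psi(p)=I(X;Y)$ for the channel $Q$ when $\Pr(X=+1)=p$. The Shannon capacity is $C=\max_p\psi(p)$. Writing $f_\pm$ for the densities of $Q_\pm$ with respect to $\nu=Q_++Q_-$, define

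$$\eta(p)=p(1-p)\int\frac{(f_+-f_-)^2}{pf_++(1-p)f_-}\,d\nu,\qquad \eta=\sup_{0<p<1}\eta(p).\tag{1}$$

The following lemma is standard [7], [9].

**Lemma 1:** Let $U\to X\to Y$ be a Markov chain whose second step is $Q$. Then $I(U;Y)\le\eta I(U;X)$. If all values of $p_U=\Pr(X=+1\mid U)$ lie in an interval on which $\eta(p)\ge\eta'$, then $I(U;Y)\ge\eta' I(U;X)$.

**The proof** uses the identities
$$I(U;Y)=\psi(\mathbb Ep_U)-\mathbb E\psi(p_U),\qquad I(U;X)=h(\mathbb Ep_U)-\mathbb Eh(p_U).$$
Differentiation gives $\psi''(p)=\eta(p)h''(p)$. Hence $\eta h-\psi$ is concave on $[0,1]$, and $\psi-\eta'h$ is concave on the given interval. Apply Jensen's inequality. □

Thus $\eta=\sup I(U;Y)/I(U;X)$, and $0<C\le\eta\le1$.

Let $F_w(x)$ be the expected answer under weights $w$. The Rademacher complexity of the network on patterns $x_1,\dots,x_n$ is

$$\mathcal R=\mathbb E_\sigma\sup_w\frac1n\sum_{i=1}^n\sigma_iF_w(x_i),\tag{2}$$

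where the $\sigma_i$ are independent uniform signs. Then $(1-\mathcal R)/2$ is the least average error rate on random labels.

The patterns are *$\varepsilon$-shattered* if, for every labelling, some weights make the error probability at most $\varepsilon$ on every pattern. Let $n(W,\varepsilon)$ be the largest number of patterns $\varepsilon$-shattered by a network with at most $W$ wires.

**Theorem 1:** For every network with at most $W$ wires, every read-out and every $n$ patterns,

$$n\left[1-h\left(\frac{1-\mathcal R}{2}\right)\right]\le\eta P.\tag{3}$$

**The proof** compares noise with the erasure of whole neurons. Number the neurons in topological order, and let $w_t$ be the weights entering neuron $t$. Let $K$ be a random set containing each neuron independently with probability $\eta$.

Fix a pattern. We claim that for all finitely valued random variables $(U,Z,w)$ independent of the noise,

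$$I(U;Y_{\le t}\mid Z)\le\mathbb E_K\,I(U;w_{K\cap[t]}\mid Z).\tag{4}$$

The case $t=0$ is trivial. Since $X_t$ is a function of $(w_t,Y_{<t})$, Lemma 1 gives
$$I(U;Y_t\mid Y_{<t},Z)\le\eta I(U;w_t\mid Y_{<t},Z).$$
By the chain rule,
$$I(U;Y_{\le t}\mid Z)\le(1-\eta)I(U;Y_{<t}\mid Z)+\eta\big[I(U;w_t\mid Z)+I(U;Y_{<t}\mid Z,w_t)\big].$$
Apply the induction hypothesis once with $Z$ and once with $(Z,w_t)$. The two terms become the cases $t\notin K$ and $t\in K$ of (4), proving the claim.

Now let $w=w(\sigma)$ attain the supremum in (2). Let $Y^{(i)}$ be all the neuron outputs on $x_i$, and let $e_i$ be the probability that the answer differs from $\sigma_i$. Fano's inequality, independence of the labels and (4) give
$$1-h(e_i)\le I(\sigma_i;Y^{(i)})\le I(\sigma_i;Y^{(i)}\mid\sigma_{<i})\le\mathbb E_K\,I(\sigma_i;w_K\mid\sigma_{<i}).$$
The right sides sum to $\mathbb E_KI(\sigma;w_K)\le\mathbb E_KH(w_K)\le\eta P$. The $e_i$ have average $(1-\mathcal R)/2$, and $h$ is concave. □

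**Theorem 2 (coding theorem):** For every $\varepsilon\in(0,1/2)$,

$$\eta\le\liminf_{W\to\infty}\frac{n(W,\varepsilon)}{bW}\le\limsup_{W\to\infty}\frac{n(W,\varepsilon)}{bW}\le\frac{\eta}{1-h(\varepsilon)}.\tag{5}$$

Hence $R<\eta$ is sufficient, and $R\le\eta$ is necessary, for error approaching zero. The lower bound holds with Boolean patterns.

**The necessary proof** is Theorem 1, since $\varepsilon$-shattering implies $\mathcal R\ge1-2\varepsilon$.

**The sufficient proof** has parts A) to D).

### A) Questions that split a cell

A cell holds a vector $\omega\in\Omega=\mathcal A^\ell$. A *query* is a function
$$q(\omega)=\operatorname{sgn}(\langle\omega,v\rangle-\theta),\qquad v\in\{0,1\}^\ell,\quad\theta\in\mathbb Z.$$

**Lemma 2:** Let $\alpha,\beta\in(0,1)$, $s=\lceil4/\alpha^4\rceil$ and $\zeta=\frac12\alpha^2(\ell|\mathcal A|)^{-s}$. If a law $\pi$ on $\Omega$ has $\max_\omega\pi(\omega)\le\zeta$, then some query satisfies $|\pi(q=+1)-\beta|\le\alpha$.

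**The proof** counts collisions. Draw $\omega,\omega'$ from $\pi$ and $v$ uniformly, all independently. A Hamming ball of radius $s$ has at most $(\ell|\mathcal A|)^s$ points. So $\omega$ and $\omega'$ differ in at most $s$ places with probability at most $\alpha^2/2$.

A uniformly random subset sum of $j$ nonzero reals takes any given value with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$, by Erdős [20]. So if $\omega$ and $\omega'$ differ in more than $s$ places, then $\langle\omega-\omega',v\rangle=0$ with probability at most $\alpha^2/2$.

Thus for some $v$ the collision probability is at most $\alpha^2$, and every value of $\langle\omega,v\rangle$ has mass at most $\alpha$. As $\theta$ decreases, $\pi(q=+1)$ rises from 0 to 1 in steps of at most $\alpha$. □

### B) Weak hints

A *layering* of depth $J$ is a joint law of $(U_1,\dots,U_J,\omega)$ on $\{\pm1\}^J\times\Omega$, together with a query $q_u$ for each sign string $u$ of length less than $J$. In parts B) and C), $Y_j$ denotes the channel output for the input $q_{U_{<j}}(\omega)$. The *value* of the layering is

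$$V=\sum_{j=1}^JI(U_j;Y_j\mid U_{<j}).\tag{6}$$

**Lemma 3:** For $0<\varepsilon<\eta$ and all large $\ell$, there is a layering with $V\ge(\eta-2\varepsilon)b\ell$.

**The proof** is constructive. By continuity of $\eta(p)$, choose $\beta$ and $\alpha>0$ such that $\eta(p)\ge\eta-\varepsilon$ on $[\beta-2\alpha,\beta+2\alpha]\subset(0,1)$. Take $\zeta$ from Lemma 2. Let $\omega$ be uniform. Given $U_{<j}=u$, let $\pi$ be the conditional law of $\omega$, and take one of two steps.

- *Splitting step,* if $\max\pi\le\zeta$. Take $q_u$ from Lemma 2. Using fresh randomness, let $U_j$ equal $q_u(\omega)$ with probability $(1+\alpha)/2$ and $-q_u(\omega)$ otherwise.
- *Guessing step,* if $\max\pi>\zeta$. Fix a most likely value of $\omega$, and let $U_j$ say whether this guess is right. The query is arbitrary.

In a splitting step, observing $U_j$ changes $p=\pi(q_u=+1)$ by at most $2\alpha p(1-p)/(1-\alpha)\le\alpha$. Also, $U_j$ depends on $\omega$ only through $q_u(\omega)$. Lemma 1 therefore gives

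$$I(U_j;Y_j\mid U_{<j}=u)\ge(\eta-\varepsilon)\,I(U_j;\omega\mid U_{<j}=u).\tag{7}$$

The information on the right is at least a constant $c(\alpha,\beta)>0$. By the chain rule, the expected number of splitting steps is at most $b\ell/c(\alpha,\beta)$.

A guess with success probability $p>\zeta$ reveals $h(p)\le p\log(e/\zeta)$ bits. Sum these probabilities $p$ over the guesses up to and including the first success. The expectation of this sum is the probability of a success, which is at most 1. Hence these guesses number at most $1/\zeta$ on average and reveal at most $\log(e/\zeta)=O(\log\ell)$ bits in total. After a success, $\omega$ is known and nothing more is revealed.

The time of the first success thus has finite mean, so we can choose $J$ with $H(\omega\mid U_{\le J})\le1$. Splitting steps account for at least $b\ell-1-\log(e/\zeta)$ bits of $I(U_{\le J};\omega)$. Summing (7) finishes the proof. □

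From now on the channel output is quantized by finitely many rational thresholds. Mutual information converges as such partitions are refined, and (6) has finitely many terms. So we can fix a quantizer that loses arbitrarily little of $V$.

### C) Reading a layer in one pass

A *store* with $N$ cells holds a list of $m$-bit messages. Its *writer* maps the list to $\Omega^N$. Each message has a *reader*, which applies one fixed query to each cell and estimates that message from the $N$ quantized noisy answers. The queries depend neither on the messages nor on other answers.

**Lemma 4:** Given a layering of value $V>0$, an integer $m\ge1$ and $\varepsilon>0$, there is a store holding at least $V-\varepsilon$ bits per cell in which every reader errs with probability at most $\varepsilon$, for every message list.

**The proof** first lets the writer and the decoding rules share randomness. We show the following by induction on $J$, allowing $V=0$.

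*For each $\varepsilon>0$ there is $c>0$ such that, for all large $L$, some random store has $N=L^{2J}$ cells and holds between $N(V-\varepsilon)$ and $NJ$ bits. Moreover, for every fixed message list:*

*(a) each cell has the same law as $\omega$;*

*(b) each reader errs with probability at most $e^{-cL}$.*

For $J=0$, use one random cell and no messages.

For $J\ge1$, put $I_1=I(U_1;Y_1)$ and $p_u=\Pr(U_1=u)$, ignoring any $u$ with $p_u=0$. Conditioning on $U_1=u$ gives a layering of depth $J-1$ and value $V_u$, with
$$V=I_1+\sum_up_uV_u.$$
Fix a small $\gamma>0$ with $\gamma<\min_u p_u$. Let $\mathcal S_u$ be the random store for the conditional layering, with $N'=L^{2J-2}$ cells and loss $\gamma$. Index the new cells by $(i,g,k)\in[L]\times[L]\times[N']$. Fixing $i$ gives a *row*, and fixing $(g,k)$ gives a *column*.

*Writing the columns.* Let $\Lambda$ be the largest multiple of $m$ not exceeding $L\max(I_1-\gamma,0)$. Give each column an independent codebook of $2^\Lambda$ words of length $L$, whose entries are independent copies of $U_1$. The column's $\Lambda/m$ messages select a codeword. This assigns a symbol $u(i,g,k)$ to every cell. For fixed messages, all these symbols are independent copies of $U_1$.

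*Writing the rows.* For each row $i$ and each $u$, take $T_u=\lfloor L(p_u-\gamma)\rfloor$ independent copies of $\mathcal S_u$, each with its own messages. Place cell $k$ of the $a$-th copy at $(i,g,k)$, where $g$ is the $a$-th index with $u(i,g,k)=u$. If there is no such index, drop that cell. Fill each unused cell having symbol $u$ with an independent sample of $\omega$ given $U_1=u$.

Condition on all the symbols. By (a) for $\mathcal S_u$, a cell with symbol $u$ has the law of $\omega$ given $U_1=u$. This proves (a). Different rows are conditionally independent. Hence applying the first query $q_\emptyset$ along a column transmits its codeword through the memoryless channel $U_1\to Y_1$.

For large $L$, either $\Lambda=0$ or $\Lambda/(L-1)\le I_1-\gamma/2$. Random codes have exponentially small error at rates below the mutual information [21, Sec. 5.6]. So any specified $L-1$ answers in a column determine its codeword, except with probability exponentially small in $L$.

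*Reading.* A reader of a column message applies $q_\emptyset$ everywhere and decodes that column.

Now consider a message in a copy of $\mathcal S_u$ in row $i$. Its reader applies $q_\emptyset$ outside row $i$. To every cell $(i,g,k)$, whatever $g$ is, it applies the query that the corresponding reader of $\mathcal S_u$ applies to cell $k$. These queries are fixed in advance.

From the other $L-1$ rows it decodes all $LN'$ columns, and so learns the symbols of row $i$. These symbols locate the cells of the required copy, each of which has received the correct query. It then runs the decoder of $\mathcal S_u$ on their answers.

An error requires a wrongly decoded column, a dropped cell, or an error of the inner reader at the true locations. By Hoeffding's inequality, the required copy loses a cell with probability at most $N'e^{-2\gamma^2L}$. Since $LN'$ is polynomial in $L$, a union bound proves (b).

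The number of bits per cell is at most $1+(J-1)$ and at least
$$\frac\Lambda L+\sum_u\frac{T_u}L(V_u-\gamma).$$
This exceeds $V-\varepsilon$ for small $\gamma$ and large $L$, completing the induction.

*Removing the randomness.* Let $B\le NJ$ be the number of stored bits. For a fixed outcome of the shared randomness, call a list $M\in\{0,1\}^B$ *good* if every reader errs on it with probability at most $\varepsilon/2$. By Markov's inequality and a union bound, each list is good with probability at least $1-2Be^{-cL}/\varepsilon$, which exceeds $1/2$ for large $L$. Fix an outcome for which at least half the lists are good.

There are $z_0,\dots,z_B\in\{0,1\}^B$ such that every $M$ has a good shift $M\oplus z_a$. Indeed, uniformly random shifts fail with probability at most $2^B2^{-B-1}<1$.

Write $M\oplus z_a$ in the store. Repeat each binary digit of $a$ in $L$ extra cells, as the sign of their first weight. Since $V>0$, the quantized channel distinguishes its two inputs. Every reader can therefore recover $a$, with error tending to zero, and undo the shift. The $O(L\log L)$ extra cells are negligible because $N\ge L^2$. □

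### D) Building the network

The next lemma is von Neumann's repetition method [3].

**Lemma 5:** Consider a NAND circuit with $G$ gates and inputs in total. Suppose each input is a Boolean coordinate of the pattern or a comparison of some $Y_t$ with a quantizer threshold. Noisy neurons can simulate the circuit with error at most $\varepsilon$, using $O(G^3/\varepsilon^2)$ wires of weight $\pm1$. The constant depends only on $Q$ and the quantizer.

**The proof** represents each bit by $r$ neurons with identical incoming wires. They share one sign $X$. Let $\mu_\pm$ be the means of $Q_\pm$. By Chebyshev's inequality, their outputs sum to within $r|\mu_+-\mu_-|/8$ of $r\mu_X$, except with probability $O(1/r)$.

For a NAND gate, compare the total output of its two incoming groups with the integer nearest to $r(3\mu_++\mu_-)/2$. For large $r$ this is correct whenever both sums are within the stated range. Integer biases and rational thresholds are realized by parallel wires. Each group needs $O(r^2)$ wires, and $r=O(G/\varepsilon)$ suffices for a union bound. □

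**Lemma 6:** Fix $\varepsilon>0$ and a map $\Gamma:\{0,1\}^m\to\{\pm1\}^{m'}$. For all large $W$, there are a network with at most $W$ wires, an integer $S\ge(\eta-\varepsilon)bW/m$, and Boolean patterns $x_{s,j}$, for $s\le S$ and $j\le m'$, with the following property. For all $M_1,\dots,M_S\in\{0,1\}^m$, some weights give the answer $\Gamma(M_s)_j$ on each $x_{s,j}$ with probability at least $1-\varepsilon$.

**The proof** shares one decoder among many stores. By Lemmas 3 and 4, fix a store with $N$ cells, at least $(\eta-\varepsilon/2)b\ell$ bits per cell, and error at most $\varepsilon/2$. Take $D$ copies of it.

Use $N$ first-layer neurons. Neuron $t$ has $D\ell$ inputs of its own, whose weights hold cell $t$ of each copy. It also has a bounded number of Boolean inputs with weights $\pm1$, enough to supply $-\theta$ for each of the finitely many queries in use.

The pattern $x_{s,j}$ sets to zero the inputs of all copies except the one holding $M_s$. For that copy, it supplies the vectors $v$ and thresholds $\theta$ of the reader of $M_s$. Further coordinates give $j$ and the index of this reader within its store.

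The first-layer outputs are now exactly the reader's noisy answers. Decoding them and returning the $j$-th coordinate of $\Gamma$ is a Boolean function that does not depend on $D$. Implement it by Lemma 5 with error $\varepsilon/2$. The network has $DN\ell+O(1)$ wires and holds at least $(\eta-\varepsilon/2)bDN\ell$ bits. Take $D$ as large as $W$ allows. □

Apply Lemma 6 with $m=m'=1$, a bijection $\Gamma$ and arbitrarily small $\varepsilon$. This proves the lower bound in (5) and completes Theorem 2. □

We next determine the curve relating complexity to rate. Let $\mathcal R^*(W,n)$ be the supremum of (2) over networks with at most $W$ wires and lists of $n$ patterns.

**Theorem 3:** For every $R>0$,

$$\lim_{W\to\infty}\mathcal R^*(W,\lfloor RbW\rfloor)=\begin{cases}1,&R\le\eta,\\[2pt]1-2h^{-1}(1-\eta/R),&R>\eta.\end{cases}\tag{8}$$

**The proof** of the upper bound is (3). For the lower bound, take any $\Delta\in(0,1/2)$ with $1-h(\Delta)<\eta/R$. By the rate-distortion theorem [21, Ch. 9], there is a map $\Gamma$ with $m/m'<\eta/R$ such that a uniform sign vector has mean Hamming distance at most $\Delta m'$ from its image.

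For small $\varepsilon$, Lemma 6 provides $Sm'\ge n=\lfloor RbW\rfloor$ patterns. Keep the first $n$. For each complete block of $m'$ labels, store the message whose image is nearest to it. Then $\mathcal R\ge1-2\Delta-2\varepsilon-O(m'/n)$. Let $W\to\infty$, then $\varepsilon\to0$, and then let $\Delta$ decrease to its infimum. □

The largest rate at which complexity $\mathcal R\in(0,1]$ can be approached is therefore

$$\phi(\mathcal R)=\frac{\eta}{1-h\big((1-\mathcal R)/2\big)}.\tag{9}$$

This curve is decreasing, as anticipated in [1]. By Pinsker's inequality, (3) also gives $\mathcal R\le\sqrt{2\ln2\cdot\eta P/n}$. This is Massart's bound for finite classes [22] with $P$ replaced by $\eta P$. Letting $R\to\infty$ in (8) shows that its constant cannot be improved.

Finally we remove the restriction on precision. Simulating a noiseless network by repetition and a union bound takes a logarithmic number of copies of each neuron, which cancels the logarithm in $W\log W$. Layering avoids this loss.

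**Theorem 4:** With real weights and real patterns, $n(W,\varepsilon)=\Theta(W\log W)$ for every fixed $Q$ and $\varepsilon\in(0,1/2)$.

**The proof** of the upper bound follows [11]. For each pattern and neuron, draw the two possible noisy outputs in advance. Fix the behaviour of the earlier neurons. By Sauer's lemma, a neuron with $d$ incoming wires then has at most $(n+1)^d$ behaviours on the $n$ patterns. So there are at most $(n+1)^W$ answer vectors. Massart's bound [22], averaged over the noise, gives
$$1-2\varepsilon\le\mathcal R\le\sqrt{2W\ln(n+1)/n}.$$
Hence $n=O(W\log W)$.

For the lower bound, let a cell be a single weight with $J$ binary digits, most significant first. Quantize $Q$ by one threshold that distinguishes $Q_+$ from $Q_-$. Take a binary code of even length $L=\Theta(J)$ with $2^{\Omega(L)}$ words, each having exactly $L/2$ ones, and with maximal error at most $8^{-J}$. To obtain it, start from a positive-rate code with exponentially small error and append to each word its complement.

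Use blocks indexed by $z\in\{0,1\}^J$, each with $L2^J$ cells, so that $N=L4^J$. Write the digits in $J$ rounds. Before round $j$, each prefix of length $j-1$ occurs in exactly $L2^{J-j+1}$ cells of every block. Divide these cells, in order, into groups of $L$, and give each group a codeword as its $j$-th digits. Blocks $z$ and $z\oplus e_j$, which differ only in coordinate $j$, receive the same codewords in corresponding groups. Otherwise the choices are free. Balanced codewords preserve the prefix counts. In total we store $\Omega(JN)=\Omega(N\log N)$ bits.

A reader is indexed by $z,u\in\{0,1\}^J$. For each block $z'\ne z$, let $j$ be the first coordinate where it differs from $z$. The reader compares every cell in that block with the number whose digits are $u_1\cdots u_{j-1}10\cdots0$. On cells with prefix $u_{<j}$, the noiseless answer is digit $j$.

Suppose the reader has located the cells with prefix $u_{<j}$ in all blocks with $z'_{<j}=z_{<j}$, which is trivial for $j=1$. It decodes their round-$j$ codewords in those blocks that have $z'_j\ne z_j$. These are also the codewords of the partner blocks, which are exactly the blocks with $z'_{\le j}=z_{\le j}$. In these it can now locate the cells with prefix $u_{\le j}$, and it continues.

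The total error is at most $(JN/L)8^{-J}=J2^{-J}$. Every stored codeword is decoded by some reader: for round $j$ and block $z'$, take $z=z'\oplus e_j$ and let $u$ extend the required prefix.

The decoding table has $2^L=N^{O(1)}$ entries, so the procedure has a circuit of size $N^{O(1)}$. Lemma 5 implements it with at most $N^a$ wires, for some constant integer $a$. Assemble $D=N^a$ copies as in Lemma 6, using one pattern per stored bit and supplying each neuron's threshold through one real input. The network has $\Theta(N^{a+1})$ wires and $\varepsilon$-shatters $\Omega(N^{a+1}\log N)$ patterns. Consecutive values of $J$ change these quantities by bounded factors, so the bound holds for all large $W$. □

## V. EXAMPLES AND FUTURE WORK

For outputs flipped with probability $\delta$, formula (1) gives $\eta=(1-2\delta)^2$. For $0<\delta<1/2$ the supremum is attained only at $p=1/2$. Then $\eta h-\psi$ is strictly concave, so $\eta>C$. For dropout, where an inactive neuron outputs 0 and an active one is silenced with probability $\delta$, formula (1) gives $\eta=1-\delta$.

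| Noise | Shannon capacity $C$ | Labels per weight bit $\eta$ |
|---|---|---|
| Flip, $\delta=0.01$ | 0.919 | 0.960 |
| Flip, $\delta=0.11$ | 0.500 | 0.608 |
| Flip, $\delta=0.25$ | 0.189 | 0.250 |
| Dropout, $\delta=0.5$ | 0.322 | 0.500 |

Shannon's theorem is not contradicted. Each presentation still conveys at most $C$ bits per neuron, but different patterns put different questions to the same weights.

The 1/2 criterion of [1] asks for $h(\delta)\le1/2$, which means a flip probability of at most about 11%. In our model, rate $1/2$ remains possible up to $\delta=(2-\sqrt2)/4\approx14.6\%$. As a second example, take $\delta=0.11$ and one label per binary weight. Uncoded storage has error rate 11%, and formula (8) with $C$ in place of $\eta$ would say that this is optimal. The true optimum is about 7.7%.

As in the definition of VC dimension, our lower bounds choose the architecture and the patterns. They apply to any $n$ distinct images if a fixed noiseless encoder, independent of the labels, is placed before the network. Theorem 1 holds with any such encoder. The capacity for prescribed data without an encoder, or with noisy inputs, remains open. So does the leading constant in Theorem 4. Our networks are very large and their weights are set by coding, so it is also open how close gradient training can come to $\eta$.

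## VI. CONCLUSIONS

We have proved a coding theorem for classification by noisy threshold networks. The results are as follows.

(1) The capacity is exactly $\eta$ labels per weight bit, at every fixed weight precision. It is at least the Shannon capacity of the noise channel, and strictly larger for flips with $0<\delta<1/2$.

(2) Above capacity, the least average error rate on random labels tends to $h^{-1}(1-\eta/R)$. This gives the exact relation (9) between Rademacher complexity and rate.

(3) With real weights, noise changes the capacity $\Theta(W\log W)$ by at most a constant factor.

## REFERENCES

[1] M. Zhou, "AI uncertainty based on Rademacher complexity and Shannon entropy," arXiv preprint, Feb. 2021.

[2] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[3] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.

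[4] P. Elias, "Computation in the presence of noise," *IBM J. Res. Dev.*, vol. 2, 1958.

[5] S. Winograd and J. D. Cowan, *Reliable Computation in the Presence of Noise*, MIT Press, 1963.

[6] N. Pippenger, "On networks of noisy gates," in *Proc. FOCS*, 1985.

[7] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[8] W. Evans and L. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[9] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025.

[10] E. Erkip and T. Cover, "The efficiency of investment information," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[11] E. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Comput.*, vol. 1, 1989.

[12] W. Maass, "Neural nets with superlinear VC-dimension," *Neural Comput.*, vol. 6, 1994.

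[13] P. Baldi and R. Vershynin, "The capacity of feedforward neural networks," arXiv:1901.00434.

[14] A. Fathollah Pour and H. Ashtiani, "Benefits of additive noise in composing classes with bounded capacity," arXiv:2206.07199.

[15] A. Fathollah Pour and H. Ashtiani, "On the role of noise in the sample complexity of learning recurrent neural networks: Exponential gaps for long sequences," arXiv:2305.18423.

[16] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, vol. 49, 2002.

[17] T. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[18] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[19] E. Sharon and I. Alrod, "Coding scheme for optimizing random I/O performance," *Non-Volatile Memories Workshop*, 2013.

[20] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

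[21] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[22] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.
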